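# Size-Independent Truncation of Distributed Safe Control under a Uniform Feasibility Margin and Subexponential Network Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Papachristodoulou and Margellos solve a multi-agent control barrier function (CBF) program by primal decomposition, stop the iteration early, and certify the result probabilistically. We ask whether the iteration can be stopped, with every CBF constraint satisfied, after a number of steps that does not depend on the number of agents. We assume compact input sets, uniformly bounded data, a uniform feasibility margin, and bounds on the size of each sub-network and on the number of constraints per agent. We keep the update rule, start it from zero with a common penalty, and tighten the constraints by at most half the margin. The answer is then positive if and only if the networks have subexponential growth. In that case a tightening $\varepsilon$ requires $O(\log(1/\varepsilon))$ iterations, with no rank condition and no feasible initial point. On a fixed network with data that vary at a bounded rate, one further iteration per sample keeps the system safe, for a sampling period independent of the number of agents. The constants are explicit but large.

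**Keywords:** Distributed Control, Safe Control, Multi-Agent Systems, Primal Decomposition, Early Termination

## 1 Introduction

A distributed safety filter has a fixed amount of time in which to compute an input. If the number of iterations it needs grows with the number of agents, a sufficiently large network cannot use it. Safety also concerns the worst constraint: a small average violation is compatible with a collision between two agents.

The truncated algorithm of Wang, Papachristodoulou and Margellos [1, Algorithm 2] makes this issue concrete. Its local problems are always feasible, even under input limits, because they contain relaxation variables. When it is stopped early, these variables may be positive and CBF constraints may be violated. Section 3.2 of [1] notes the difficulty of bounding the number of iterations needed to remove the violations, and the paper turns to a scenario-based certificate. We determine the networks on which, given a uniform feasibility margin and a small tightening, this number has a deterministic bound independent of their size.

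### 1.1 Related Work

CBF conditions are affine in the input and lead to quadratic programs [2]. The algorithm in [1] builds on the relaxation method of [3], analysed further in [4]. The rate stated in [1] concerns the total cost, assumes unconstrained inputs, and involves the distance of the whole network from an optimal allocation. The closest result to ours is [5, Theorem IV.7]. It shows that primal decomposition with a tightened coupling constraint becomes feasible in finite time, but does not quantify that time. We take the idea of tightening from there.

Other methods are feasible at every iteration. Those in [6, 7] ensure local feasibility through unconstrained inputs and a full-rank condition, which prevents an agent from having more constraints than inputs. The dynamics in [8] preserve feasibility from a feasible initial point, and [9] redesigns the allocation update to preserve local feasibility. We allow infeasible local constraints and analyse the existing update.

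Bounds independent of network size are known in other settings. Floréen et al. [10] approximate max-min linear programs on graphs of slow growth by gathering and solving whole neighbourhoods, and give negative results on tree-like graphs. Exponential decay of sensitivity is proved in [11] under linear independence of the active constraints. In the algorithm studied here, the iterations exchange only multipliers, which may be non-unique and discontinuous in the data.

Our proofs use several known ideas: multiplier and error bounds from a Slater point [12, 13], exponential weights [14], geometrically decreasing subgradient steps [15], and suffix averaging [16]. Using one warm-started iteration per sample follows the real-time iteration principle [17].

### 1.2 Contributions

All results assume compact input sets, bounded data, sub-networks of bounded size and a feasibility margin $\sigma$ (Assumptions 1 and 2).

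1. We bound the largest relaxation variable at every iteration, also for time-varying data (Theorem 1). The network enters only through its sub-network size and a growth bound.
2. On networks of subexponential growth, a tightening $\varepsilon\le\sigma/2$ and suitable parameters give exact constraint satisfaction after $O(\log(1/\varepsilon))$ iterations, uniformly in the number of agents. Later iterates remain feasible and become nearly optimal in mean square (Theorem 2). On a fixed network with slowly varying data, one iteration per sample then maintains safety (Theorem 3).
3. For families of bounded degree, subexponential growth is also necessary. Without it, no common penalty, step sizes and tightening up to $\sigma/2$ give a uniform truncation bound from the zero initialization (Theorem 4).

### 1.3 Organization

Section 2 describes the problem and the algorithm. Section 3 gives the truncation bounds and Section 4 the converse. Section 5 contains examples and Section 6 concludes. The longer proofs are in the Appendix.

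## 2 Preliminaries

### 2.1 Notation

There are $N$ agents and $E$ constraints. Constraint $e$ involves the agents in $\mathcal V_e$, and $\mathcal C_i=\{e:i\in\mathcal V_e\}$. A sum $\sum_{i,e}$ runs over all pairs with $i\in\mathcal V_e$. We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms, and $[s]_-=\max\{-s,0\}$.

Two constraints are adjacent if they share an agent, and $d(o,e)$ is the resulting graph distance between constraints $o$ and $e$. We assume that $d$ is finite and that every $\mathcal C_i$ is nonempty, since otherwise the problem splits.

### 2.2 Control Barrier Function Constraints

Agent $i$ has dynamics $\dot x_i=f_i(x_i)+g_i(x_i)u_i$ with $u_i\in\mathcal U_i$, and $\mathcal U=\prod_i\mathcal U_i$. Each barrier $b_e$ is a continuously differentiable function of the states in $\mathcal V_e$. The safe set is $\mathcal B=\{x:b_e(x)\ge0\ \forall e\}$. For extended class-$\mathcal K$ functions $\alpha_{ie}$, let

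$$
h_{ie}(u_i)=-\frac{\partial b_e}{\partial x_i}\big(f_i(x_i)+g_i(x_i)u_i\big)-\alpha_{ie}(b_e),\qquad J_i(u_i)=|u_i-u_i^{\rm des}|_2^2 .
$$

At a given state, the centralized program is

$$
\min_{u\in\mathcal U}\ \sum_iJ_i(u_i)\quad\text{subject to}\quad\sum_{i\in\mathcal V_e}h_{ie}(u_i)\le0,\quad e=1,\dots,E. \tag{1}
$$

Its minimizer is $u^*$. We call $(\mathcal U_i,h_{ie},J_i)$ the *data*.

**Assumption 1.** The agents in each $\mathcal V_e$ communicate over a connected undirected graph with Laplacian $L_e$, and $|\mathcal V_e|\le q$, where $q\ge2$. A finite function $S$ satisfies

$$
\sum_e\exp(-a\,d(o,e))\le S(a)\qquad\text{for all constraints }o\text{ and all }a>0. \tag{2}
$$

**Definition 1.** A family of networks has *subexponential growth* if one finite function $S$ satisfies (2) for all its members.

**Assumption 2.** There are constants $\bar J>0$ and $\sigma\in(0,1]$ with the following properties. Each $\mathcal U_i$ is compact and convex. On $\mathcal U_i$ we have $J_i\le\bar J$, $h_{ie}\ge-1$ and $\max h_{ie}-\min h_{ie}\le2$. Some $\bar u\in\mathcal U$ satisfies

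$$
\sum_{i\in\mathcal V_e}h_{ie}(\bar u_i)\le-\sigma|\mathcal V_e|\qquad\text{for all }e.
$$

The bounds on $h_{ie}$ hold once the constraints are scaled so that $|h_{ie}|\le1$. The margin $\sigma$ quantifies the Slater condition assumed in [1]. The agents do not know $\bar u$.

### 2.3 The Truncated Algorithm

The algorithm of [1] keeps auxiliary variables $\lambda_{il}$ on the links of each sub-network. They enter the local problems only through $y_{ie}=\sum_l(\lambda_{il}-\lambda_{li})$, so we state it in these variables.

**Algorithm 1.** Choose a penalty $M>0$, step sizes $\gamma^k\ge0$ and a tightening $\varepsilon\in[0,\sigma/2]$. Set $y^0=0$. For $k=0,1,\dots$:

1. Each agent $i$ solves
$$
\min_{u_i\in\mathcal U_i,\ \rho_i\ge0}\ J_i(u_i)+\sum_{e\in\mathcal C_i}(\rho_{ie}^2+M\rho_{ie})\quad\text{s.t.}\quad h_{ie}(u_i)+\varepsilon+y_{ie}^k\le\rho_{ie},\ \ e\in\mathcal C_i. \tag{3}
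$$
It obtains the minimizer $(u_i^k,\rho_i^k)$ and any optimal multipliers $\mu_{ie}^k$.

2. Neighbours exchange multipliers and update
$$
y_e^{k+1}=y_e^k-2\gamma^kL_e\mu_e^k, \tag{4}
$$
where $y_e=(y_{ie})_{i\in\mathcal V_e}$ and $\mu_e=(\mu_{ie})_{i\in\mathcal V_e}$.

Truncation at $\eta$ returns $u^\eta$. For $\varepsilon=0$ this is the algorithm of [1] with zero initialization and a common penalty. For $\varepsilon>0$ it is the same algorithm applied to $h_{ie}+\varepsilon$, and these data satisfy Assumption 2 with margin $\sigma/2$.

Let $r_e^k=\sum_{i\in\mathcal V_e}\rho_{ie}^k$. The entries of $y_e^k$ sum to zero, so

$$
\sum_{i\in\mathcal V_e}h_{ie}(u_i^k)\le r_e^k-\varepsilon|\mathcal V_e| . \tag{5}
$$

## 3 Safe Truncation

### 3.1 A Uniform Bound on the Relaxation Variables

Define successively

$$
\begin{aligned}
a_0&=\frac{\sigma}{8q}, &\quad K_0&=\frac{4q^2}{\sigma}S(a_0/2),\\
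a_1&=\frac1{4qK_0}, & K_1&=2K_0S(a_1/4),\\
a_2&=\frac1{8qK_1}, & W&=S(a_2),\qquad K(\sigma)=(6q^2WK_1)^2 .
\end{aligned} \tag{6}
$$

These numbers depend only on $q$, $S$ and $\sigma$. Since $S\ge1$, we have $4a_2\le a_1\le a_0\le1/16$.

We allow the data to change between iterations, which covers a system that moves while the algorithm runs.

**Theorem 1.** *Let Assumption 1 hold and let $K=K(\sigma)$. Run Algorithm 1 with $\varepsilon=0$, using data $(\mathcal U_i,h_{ie}^k,J_i^k)$ at iteration $k$. Suppose that these satisfy Assumption 2 with common $\sigma$ and $\bar J$, and that $h_{ie}^{k+1}\le h_{ie}^k+\delta_k$ on $\mathcal U_i$, where $\delta_k\ge0$. Let $R_0\ge K$ and, for every $k$,*

$$
K\Big(\gamma^kM+\frac{\bar J}M\Big)\le R_k\le\frac M2,\qquad R_{k+1}\ge R_k-\frac{\gamma^kM}{K}+K\delta_k . \tag{7}
$$

*Then $\max_er_e^k\le R_k$ for every $k$ and every choice of multipliers.*

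*Proof.* See Appendix A.3.

The Euclidean distance from $y^k$ to the feasible allocations can be of order $\sqrt N$. Bounding it does not prevent errors from many places from gathering at one constraint. The proof therefore uses a weighted distance centred at each constraint, and shows that the largest of these distances decreases until it reaches a floor.

### 3.2 Truncated Control Law

Fix $\varepsilon\in(0,\sigma/2]$. In the rest of this section $K=K(\sigma/2)$. Set

$$
M\ge\max\Big\{2K,\frac{4K\bar J}{\varepsilon}\Big\},\qquad \eta=\Big\lceil2K^2\log\frac{2K}{\varepsilon}\Big\rceil,\qquad\bar\gamma=\frac{\varepsilon}{4KM}, \tag{8}
$$

and choose

$$
\gamma^k=\max\Big\{\bar\gamma,\ \frac1{2M}\Big(1-\frac1{2K^2}\Big)^k\Big\}\ \text{ for }k<\eta,\qquad\gamma^k\in[0,\bar\gamma]\ \text{ for }k\ge\eta. \tag{9}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 on fixed data with (8) and (9).*

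*(a) For every $k\ge\eta$ and every $e$,*

$$
\sum_{i\in\mathcal V_e}h_{ie}(u_i^k)\le-\frac\varepsilon2|\mathcal V_e| . \tag{10}
$$

*(b) If $\gamma^k=\gamma\in(0,\bar\gamma]$ for $k\ge\eta$, then for every $n\ge1$,*

$$
\frac1N|u^{\eta+n}-u^*|_2^2\le\frac{\varepsilon\bar J}{\sigma}+3S(1)\Big(\frac{3q^4}{\gamma n}+q^2\gamma M^2(2+\log n)\Big).
$$

*Proof.* For (a), apply Theorem 1 to the tightened data with $\delta_k=0$ and

$$
R_k=\max\big\{\varepsilon/2,\ K(1-1/(2K^2))^k\big\}.
$$

We have $R_0=K\le M/2$, $K\gamma^kM\le R_k/2$ and $K\bar J/M\le\varepsilon/4\le R_k/2$. For $k<\eta$ we have $\gamma^kM/K=R_k/(2K^2)$, and for $k\ge\eta$ we have $R_k=\varepsilon/2$. Hence (7) holds, and (5) gives (10). For (b), see Appendix A.4. ∎

Choosing $\varepsilon$ small, then $n$ large with $\gamma$ of order $n^{-1/2}$, makes the bound in (b) arbitrarily small, uniformly in $N$.

**Remark 1.** Suppose that Assumption 2 holds with common constants on $\mathcal H=\mathcal B\cap\mathcal X$, where $\mathcal X$ is the operating domain. Then $u^\eta$ violates no CBF constraint anywhere on $\mathcal H$. The violation probability estimated in [1, Section 4] is therefore zero under every sampling distribution.

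If the agents average their iterates, much smaller constants suffice for feasibility.

**Proposition 1.** *Let Assumptions 1 and 2 hold for fixed data, and let $\bar S=S(\sigma/8)$. Run Algorithm 1 with*

$$
\varepsilon=\frac\sigma2,\qquad M\ge\max\Big\{2,\frac{8q\bar J\bar S}{\sigma}\Big\},\qquad\gamma^k=\frac{\sigma}{4qM}.
$$

*Then $\frac1n\sum_{k<n}u^k$ is feasible for (1) whenever $n\ge8q^5\bar S/\sigma^2$.*

*Proof.* See Appendix A.5.

### 3.3 One Iteration per Sample

Let the input be held constant over periods of length $T$. At each sample, the agents obtain the states of their sub-networks. Computation and communication delays are neglected.

**Assumption 3.** Assumption 2 holds with common constants at every state in $\mathcal H$. Every trajectory that starts in $\mathcal H$ under a constant input from $\mathcal U$ exists on $[0,T]$. Along it, each value $h_{ie}(v)$, $v\in\mathcal U_i$, changes by at most $\ell t$ in time $t$.

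**Theorem 3.** *Let Assumptions 1 and 3 hold on a fixed network, let $x(0)\in\mathcal H$, and use (8) and (9). Each of the following implementations keeps $x(t)\in\mathcal B$ for as long as the sampled states remain in $\mathcal X$.*

*(a) The algorithm is restarted at each sample and truncated at $\eta$, and $\ell T\le\varepsilon/2$.*

*(b) The algorithm is run up to $\eta$ at the first sample. At each later sample it performs one update (4) with step size $\bar\gamma$ and solves (3) once with the new data. The period satisfies $\ell T\le\varepsilon/(4K^3)$.*

*Proof.* We use induction on the samples. If all sampled states so far lie in $\mathcal H$, the current input satisfies (10). In case (a) this is Theorem 2. In case (b), use the same sequence $R_k$, now with $\delta_k=\ell T$ for $k\ge\eta$. Condition (7) still holds because $K\ell T\le\bar\gamma M/K$.

In both cases $\ell T\le\varepsilon/2$, so the left side of (10) stays nonpositive during the next period. Thus $\dot b_e\ge-\sum_i\alpha_{ie}(b_e)$. In particular $\dot b_e>0$ whenever $b_e<0$, so $b_e$ cannot become negative. ∎

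Neither the nominal input nor the resulting feedback needs to be continuous.

## 4 Necessity of Subexponential Growth

Let $\mathcal F$ be a family of networks whose sub-networks are connected, with $|\mathcal V_e|\le q$ and $|\mathcal C_i|\le\Delta$.

**Definition 2.** The family $\mathcal F$ *admits size-independent truncation* if, for every $\sigma$ and $\bar J$, there is an $\eta$ with the following property. For each network in $\mathcal F$, some parameters of Algorithm 1 make $u^\eta$ feasible for (1) for all data satisfying Assumption 2.

The parameters may depend on the whole network, including $N$. Only $\eta$ must be uniform.

**Theorem 4.** *The family $\mathcal F$ admits size-independent truncation if and only if it has subexponential growth.*

*More precisely, suppose that it does not have subexponential growth. Then there is $\sigma>0$ such that, for every $\eta$, some network in $\mathcal F$ has the following property. For every $M>0$ and $\varepsilon\in[0,\sigma/2]$, there are data satisfying Assumption 2 with $\bar J=4$, with inputs of dimension at most $\Delta+1$, and a constraint $o$ such that*

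$$
\sum_{i\in\mathcal V_o}h_{io}(u_i^k)\ge\frac\sigma2,\qquad k=0,\dots,\eta,
$$

*for all step sizes and all choices of multipliers.*

*Proof.* See Appendix A.6.

The construction balances the multipliers over a large tree. Neighbours then see no reason to change their allocations, although the constraint at the root is violated. Since $M$ is arbitrary, a larger penalty does not remove the obstruction. The theorem concerns Algorithm 1 and does not exclude other algorithms on these networks.

## 5 Examples

### 5.1 Multi-Robot Networks

Consider robots in $\mathbb R^p$ at mutual distance at least $D$. Suppose that the robots in one constraint are within distance $D'$ of each other, and that $|\mathcal C_i|\le\Delta$. By a volume count, at most $\Delta(1+2(n+1)D'/D)^p$ constraints lie within distance $n$ of a given one. We may therefore take $S(a)=O(a^{-p})$ for $a\le1$.

Under Assumption 2, Proposition 1 needs $O(\sigma^{-p-2})$ iterations. For the last iterate, (6) gives $K=O(\sigma^{-2(p+1)^3})$. This is polynomial in $1/\sigma$, but too conservative for tuning.

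Both hypotheses are real restrictions. Constraining every pair of robots, however distant, destroys the uniform growth bound. In a row of $N$ touching robots with bounded velocity inputs, the margin is $O(1/N)$.

### 5.2 The Need for Tightening

Take two agents and one constraint, with $h_1\equiv0$, $h_2=u_2$, $\mathcal U_2=[-1,1]$ and $u_2^{\rm des}=1$. Let $\varepsilon=0$, $M\ge4$ and $\sum_k\gamma^k=\infty$, and let agent 1 report its smallest multiplier. Write $y=y_1=-y_2$.

If $y^k\le0$, then $\mu_1^k=0$ and $\mu_2^k\ge2$, so $y^{k+1}\ge y^k+4\gamma^k$. Hence $y^k>0$ infinitely often. At those iterations $u_2^k=\min\{y^k,1\}>0$, and the constraint is violated.

### 5.3 Dependence on the Margin and the Tightening

Let $\sigma\le1/8$, $0<\varepsilon<\sigma/2$ and $\beta=1-4\sigma$. Consider a chain of agents $0,\dots,n$ with $\mathcal U_0=\{1\}$, $\mathcal U_j=[-1,1]$ for $j\ge1$, and zero nominal inputs. Constraint $j$ joins agents $j-1$ and $j$ through

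$$
h_{j-1,j}=\tfrac\beta2u_{j-1}-2\varepsilon,\qquad h_{j,j}=-\tfrac12u_j-2\varepsilon .
$$

Assumption 2 holds with $\bar u_j=1$. Feasibility forces $u_j\ge\beta u_{j-1}-8\varepsilon$, and hence $u_j\ge\beta^j-2\varepsilon/\sigma$.

An agent $j\ge1$ with zero allocations returns zero input and zero multipliers. By induction, $u_j^k=0$ for $j>k$. A feasible iterate with $k<n$ therefore satisfies $\beta^{k+1}\le2\varepsilon/\sigma$, so

$$
k+1\ge\frac1{8\sigma}\log\frac{\sigma}{2\varepsilon}.
$$

Thus the order $\log(1/\varepsilon)$ in Theorem 2 is optimal for Algorithm 1, and the dependence on the margin cannot be removed.

## 6 Conclusion

For bounded data with a uniform margin on networks of bounded degree, the tightened algorithm of [1] admits size-independent truncation exactly under subexponential growth. In that case, on a fixed network with slowly varying data, one warm-started iteration per sample maintains safety. We have not determined the best dependence on $\sigma$, or whether the term $\bar J/M$ in Theorem 1 can be removed for fixed data and large $M$. Delays and unbounded input sets are not covered.

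## A Appendix

In A.1–A.5, $h_{ie}$ denotes the functions that the algorithm uses, including any tightening. In A.1–A.3, $\sigma$ is their margin. We omit the iteration index where possible and write $y^+$ for the next iterate.

### A.1 Allocations and Weights

An *allocation* is a family $y=(y_e)$ in which the entries of each $y_e\in\mathbb R^{\mathcal V_e}$ sum to zero. On such vectors we use the inner product $\langle\xi_e,\zeta_e\rangle=\xi_e^\top L_e^\dagger\zeta_e$ and its norm $\|\cdot\|$. The nonzero eigenvalues of $L_e$ lie in $[4/q^2,q]$ [18]. Therefore

$$
|\xi_e|_1\le q\|\xi_e\|,\qquad\|\xi_e\|\le\tfrac q2|\xi_e|_1 . \tag{11}
$$

For every allocation $z$, the update (4) gives

$$
\|y_e^+-z_e\|^2=\|y_e-z_e\|^2-4\gamma\mu_e^\top(y_e-z_e)+4\gamma^2\mu_e^\top L_e\mu_e . \tag{12}
$$

If all entries of $\mu_e$ lie in $[0,2M]$, subtracting $M$ from each shows that

$$
\mu_e^\top L_e\mu_e\le q^2M^2 . \tag{13}
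$$

Let $Y$ be the set of allocations $z$ that have a *witness* $v\in\mathcal U$, meaning that $h_{ie}(v_i)+z_{ie}\le0$ for all $i,e$. This set is convex and compact. Since $h_{ie}\ge-1$, every $z\in Y$ satisfies

$$
1-q\le z_{ie}\le1,\qquad|z_e|_1\le2q,\qquad\|z_e\|\le q^2 . \tag{14}
$$

The allocation $\bar y_{ie}=-h_{ie}(\bar u_i)+|\mathcal V_e|^{-1}\sum_{l\in\mathcal V_e}h_{le}(\bar u_l)$ lies in $Y$ and satisfies

$$
h_{ie}(\bar u_i)+\bar y_{ie}\le-\sigma . \tag{15}
$$

Problem (3) is strictly feasible, so multipliers exist. Its optimality conditions give

$$
0\le\mu_{ie}\le M+2\rho_{ie},\qquad\mu_{ie}\rho_{ie}\ge M\rho_{ie},\qquad\mu_{ie}\big(h_{ie}(u_i)+y_{ie}-\rho_{ie}\big)=0 . \tag{16}
$$

Moreover, $u_i$ minimizes $J_i+\sum_e\mu_{ie}h_{ie}$ over $\mathcal U_i$. Hence

$$
\sum_{e\in\mathcal C_i}\mu_{ie}\big(h_{ie}(v_i)-h_{ie}(u_i)\big)\ge-\bar J\qquad\text{for all }v_i\in\mathcal U_i . \tag{17}
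$$

Call positive weights $(w_e)$ *$a$-slow* if $w_o\le\exp(a\,d(o,e))\,w_e$ for all $o,e$. The following lemma turns inequalities for agents into weighted inequalities for constraints.

**Lemma 1.** *Let $w$ be $a$-slow and $c\ge0$. If $\sum_{e\in\mathcal C_i}c_{ie}\ge-c$ for every $i$, then*

$$
\sum_{i,e}w_e\big(c_{ie}+a[c_{ie}]_-\big)\ge-cq\sum_ew_e .
$$

*Proof.* Let $\theta_i=\min_{e\in\mathcal C_i}w_e$. For $e\in\mathcal C_i$ we have $(1-a)w_e\le\theta_i\le w_e$, and so $\theta_ic_{ie}\le w_e(c_{ie}+a[c_{ie}]_-)$. Sum over $i,e$ and use $\sum_i\theta_i\le q\sum_ew_e$. ∎

### A.2 A Weighted Error Bound

**Lemma 2.** *Let $w$ be $a_2$-slow and let $y$ be an allocation. Let $u\in\mathcal U$ and $\rho\ge0$ satisfy $h_{ie}(u_i)+y_{ie}\le\rho_{ie}$, and put $r_e=\sum_i\rho_{ie}$. Let $z$ minimize $\sum_ew_e\|y_e-z_e\|^2$ over $Y$, and put $\xi=y-z$. Then*

$$
\max_e\|\xi_e\|\le K_1\max_er_e,\qquad\sum_ew_e\|\xi_e\|\le K_1\sum_ew_er_e . \tag{18}
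$$

*Proof.* Regard the projection, with half the stated cost, as a convex program in $z$ and its witness. It is strictly feasible by (15). Write its multipliers as $w_e\nu_{ie}\ge0$. Stationarity in $z$ gives

$$
\langle\xi_e,\zeta_e\rangle=\nu_e^\top\zeta_e\qquad\text{for every allocation }\zeta. \tag{19}
$$

Minimality in the witness and complementary slackness give

$$
\sum_{e\in\mathcal C_i}w_e\nu_{ie}\big(h_{ie}(v_i)+z_{ie}\big)\ge0\qquad\text{for every }v_i\in\mathcal U_i .
$$

Let $\omega$ be $a$-slow with $a\ge a_2$, so that $\omega/w$ is $2a$-slow. Suppose that $s_{ie}\ge h_{ie}(v_i)+z_{ie}$ for some $v\in\mathcal U$. Lemma 1, with weights $\omega/w$, $c_{ie}=w_e\nu_{ie}s_{ie}$ and $c=0$, gives

$$
\sum_{i,e}\omega_e\nu_{ie}\big(s_{ie}+2a[s_{ie}]_-\big)\ge0 . \tag{20}
$$

*Step 1: the multipliers.* Take $\omega_e=\exp(-a_0d(o,e))$, $v=\bar u$ and $s_{ie}=z_{ie}-\bar y_{ie}-\sigma$. By (14), $2a_0[s_{ie}]_-\le4qa_0=\sigma/2$. Thus (19), (20) and (14) imply

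$$
\frac\sigma2|\nu_o|_1\le\sum_e\omega_e\langle\xi_e,z_e-\bar y_e\rangle\le2q^2\sum_e\exp(-a_0d(o,e))\|\xi_e\| .
$$

This holds for every $o$. For any $a_0$-slow weights $\omega$, it follows that

$$
\sqrt{\omega_o}\,|\nu_o|_1\le\frac{4q^2}\sigma\sum_e\exp(-a_0d(o,e)/2)\sqrt{\omega_e}\,\|\xi_e\| .
$$

The kernel on the right is nonnegative and symmetric, with row sums at most $S(a_0/2)$. This also bounds its spectral norm. Hence

$$
\sum_e\omega_e|\nu_e|_1^2\le K_0^2\sum_e\omega_e\|\xi_e\|^2 . \tag{21}
$$

*Step 2: the residual.* Take $\omega_e=\exp(-a_1d(o,e))$, $v=u$ and $s_{ie}=\rho_{ie}-\xi_{ie}$. Then $[s_{ie}]_-\le q\|\xi_e\|$. Put $X^2=\sum_e\omega_e\|\xi_e\|^2$. By (19)–(21) and the Cauchy–Schwarz inequality,

$$
X^2=\sum_e\omega_e\nu_e^\top\xi_e\le\sum_e\omega_e|\nu_e|_1\big(r_e+2a_1q\|\xi_e\|\big)\le K_0X\Big(\sum_e\omega_er_e^2\Big)^{1/2}+\frac{X^2}2 .
$$

Consequently,

$$
\|\xi_o\|\le X\le2K_0\sum_e\exp(-a_1d(o,e)/2)\,r_e .
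$$

The first bound in (18) follows from (2). For the second, multiply by $w_o$, use $w_o\le\exp(a_1d(o,e)/4)\,w_e$, and sum over $o$. ∎

### A.3 Proof of Theorem 1

Define

$$
D_o(y)=\min_{z\in Y}\sum_e\exp(-a_2d(o,e))\|y_e-z_e\|^2,\qquad\Phi(y)=3q\sqrt W\max_o\sqrt{D_o(y)} .
$$

**Lemma 3.** *Suppose that $\Phi(y)\le R$ and $K(\gamma M+\bar J/M)\le R\le M/2$. Then one iteration from $y$ satisfies $\max_er_e\le R$ and $\Phi(y^+)\le R-\gamma M/K$.*

*Proof.* Fix $o$ and let $w_e=\exp(-a_2d(o,e))$, so that $\sum_ew_e\le W$. Let $z$ attain $D_o=D_o(y)$, with witness $v$. Put $\xi=y-z$ and $\kappa=\gamma M$.

*Step 1: the relaxation variables.* The input $v_i$ with relaxations $|\xi_{ie}|$ is feasible for (3). The function $\varphi(s)=s^2+Ms$ is increasing and superadditive on $[0,\infty)$, and $\bar J\le\varphi(\bar J/M)$. Comparing costs gives

$$
\rho_{io}\le\frac{\bar J}M+\sum_{e\in\mathcal C_i}|\xi_{ie}|\qquad\text{for }i\in\mathcal V_o.
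$$

Since $w_e\ge1/2$ when $d(o,e)\le1$, summing and using (11) yields

$$
r_o\le\frac{q\bar J}M+2q\sum_ew_e\|\xi_e\|\le\frac R3+2q\sqrt{WD_o}\le R .
$$

As $o$ is arbitrary, $\max_er_e\le R\le M/2$. By (16), all multipliers lie in $[0,2M]$.

*Step 2: the direction of the update.* From (16), (17) and $h_{ie}(v_i)\le-z_{ie}$,

$$
\sum_{e\in\mathcal C_i}(\mu_{ie}\xi_{ie}-M\rho_{ie})\ge-\bar J .
$$

The negative part of each summand is at most $2M|\xi_{ie}|+M\rho_{ie}$. Lemma 1, followed by (11) and (18), gives

$$
\sum_ew_e\mu_e^\top\xi_e\ge M(1-a_2-2a_2qK_1)\sum_ew_er_e-qW\bar J\ge\frac M2\sum_ew_er_e-qW\bar J .
$$

*Step 3: the decrease.* The two bounds in (18) together give $D_o\le K_1^2R\sum_ew_er_e$. Use $z$ as a candidate in the definition of $D_o(y^+)$. By (12), (13) and Step 2,

$$
\begin{aligned}
D_o(y^+)&\le D_o-2\kappa\sum_ew_er_e+4q^2W\kappa\Big(\kappa+\frac{\bar J}M\Big)\\
&\le\Big(1-\frac{2\kappa}{K_1^2R}\Big)D_o+\frac{4q^2W\kappa R}K .
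\end{aligned}
$$

The coefficient of $D_o$ is nonnegative because $\kappa\le R/K$. Multiply by $9q^2W$, maximize over $o$, and use $K=36q^4W^2K_1^2$. This gives

$$
\Phi(y^+)^2\le R^2-\frac{2\kappa R}{K_1^2}+\frac{\kappa R}{K_1^2}\le\Big(R-\frac\kappa{2K_1^2}\Big)^2 .
$$

Since $R\ge\kappa/(2K_1^2)$ and $K\ge2K_1^2$, the claim follows. ∎

Now let $Y_k$ and $\Phi_k$ correspond to the data at iteration $k$. By (14), $\Phi_0(0)\le3q^3W\le K\le R_0$.

Let $z\in Y_k$, and let $\bar y$ satisfy (15) for the data at iteration $k+1$. Put $\theta=\delta_k/(\sigma+\delta_k)$, so that $(1-\theta)\delta_k=\theta\sigma$. Taking the same convex combination of the witnesses shows that $z'=(1-\theta)z+\theta\bar y$ lies in $Y_{k+1}$. By (14), $\|z_e'-z_e\|\le2q^2\delta_k/\sigma$. The triangle inequality and $K_1\ge1/\sigma$ give

$$
\Phi_{k+1}\le\Phi_k+\frac{6q^3W}{\sigma}\delta_k\le\Phi_k+K\delta_k .
$$

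Lemma 3 and (7) now show by induction that $\Phi_k(y^k)\le R_k$ and $\max_er_e^k\le R_k$. ∎

### A.4 Proof of Theorem 2(b)

Let $J^*$ be the optimal value of (1), and let $F(y)$ be the sum of the optimal values of (3). The multipliers form a subgradient of the convex function $F$.

The input $(1-\varepsilon/\sigma)u^*+(\varepsilon/\sigma)\bar u$ satisfies the tightened constraints. It is therefore a witness for some $\hat y\in Y$, and

$$
F(\hat y)\le J^*+N\varepsilon\bar J/\sigma .
$$

Since $\Phi(y^\eta)\le\varepsilon/2$, (14) gives $\|y_e^\eta-\hat y_e\|\le3q^2$ for every $e$.

Put $G=q^2\gamma M^2E$. For $k\ge\eta$ and every allocation $z$, (12) and (13) give

$$
\sum_e\|y_e^{k+1}-z_e\|^2\le\sum_e\|y_e^k-z_e\|^2-4\gamma\big(F(y^k)-F(z)-G\big). \tag{22}
$$

We follow the suffix argument of [16]. Let $m=\eta+n$, and let $A_j$ be the mean of $F(y^{m-j+1}),\dots,F(y^m)$. Summing (22) from $\eta$ to $m$ with $z=\hat y$ gives

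$$
A_{n+1}\le F(\hat y)+\frac{3q^4E}{\gamma n}+G .
$$

For $1\le j\le n$, summing from $m-j$ to $m$ with $z=y^{m-j}$ gives $A_{j+1}\le F(y^{m-j})+G$. Since $jA_j=(j+1)A_{j+1}-F(y^{m-j})$, we obtain $A_j\le A_{j+1}+G/j$. Hence

$$
F(y^m)=A_1\le F(\hat y)+\frac{3q^4E}{\gamma n}+G(2+\log n).
$$

By part (a), $u^m$ is feasible for (1). Strong convexity gives

$$
|u^m-u^*|_2^2\le\sum_iJ_i(u_i^m)-J^*\le F(y^m)-J^* .
$$

Finally, the constraints of one agent are mutually adjacent, so (2) gives $E/N\le\max_i|\mathcal C_i|\le3S(1)$. ∎

### A.5 Proof of Proposition 1

The tightened data have margin $\sigma'=\sigma/2$. Let $\bar y$ satisfy (15) with this margin. Fix $o$, and put $w_e=\exp(-\sigma'd(o,e)/4)$ and $s_{ie}=h_{ie}(\bar u_i)-h_{ie}(u_i)$. Then $|s_{ie}|\le2$. By (15) and (16),

$$
\mu_{ie}(y_{ie}-\bar y_{ie})\ge\mu_{ie}(\rho_{ie}+\sigma'+s_{ie}).
$$

Applying Lemma 1 to (17) with $v=\bar u$ therefore gives

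$$
\sum_ew_e\mu_e^\top(y_e-\bar y_e)\ge\sum_{i,e}w_e\mu_{ie}\Big(\rho_{ie}+\frac{\sigma'}2\Big)-q\bar J\bar S .
$$

Since $\gamma qM=\sigma'/2$ and $M\ge2$,

$$
\gamma\mu_e^\top L_e\mu_e\le\gamma q\sum_i\mu_{ie}(M+2\rho_{ie})\le\frac12\sum_i\mu_{ie}(\sigma'+\rho_{ie}).
$$

Let $\Psi^k=\sum_ew_e\|y_e^k-\bar y_e\|^2$. Equations (12) and (16) yield

$$
\Psi^{k+1}\le\Psi^k-2\gamma Mr_o^k+4\gamma q\bar J\bar S .
$$

Summing, and using $\Psi^0\le q^4\bar S$, we obtain

$$
\frac1n\sum_{k<n}r_o^k\le\frac{2q^5\bar S}{\sigma n}+\frac{2q\bar J\bar S}M\le\frac\sigma2 .
$$

The constraints are affine, so averaging (5) completes the proof. ∎

### A.6 Proof of Theorem 4

Sufficiency follows from Theorem 2 with $\varepsilon=\sigma/2$. Suppose that $\mathcal F$ does not have subexponential growth.

*Step 1: a tree with evenly spread leaves.* For some $a>0$, the sums in (2) are unbounded over $\mathcal F$. Put $\beta=\exp(-a/4)$. A sphere of radius $t$ contains at most $(q\Delta)^t$ constraints. Hence, for arbitrarily large $t$, some network has a constraint $e_*$ with at least $\beta^{-2t}$ constraints at distance exactly $t$. Otherwise the sums would be bounded.

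Call these constraints *leaves*. In the bipartite graph of agents and constraints, take a breadth-first tree rooted at $e_*$ and keep only the paths to the leaves. Let $m(\cdot)$ count the leaves at or below a node.

Choose a constraint $o$ in the tree that maximizes $m(e)\beta^{-d(e_*,e)}$. Comparison with $e_*$ gives $m(o)\ge\beta^{-t}$. The leaves below $o$ are at distance $n=t-d(e_*,o)$ from it, and $(q\Delta)^n\ge m(o)$. By taking $t$ large, we may assume that $n\ge\eta+3$.

Keep only the subtree rooted at $o$. By maximality, each of its constraints satisfies

$$
\pi_e:=\beta^{-d(o,e)}\frac{m(e)}{m(o)}\le1,\qquad\pi_o=1 .
$$

*Step 2: the data.* Put $\sigma=(1-\beta)/(4q)\le1/8$. Call a constraint *loaded* if it lies in the subtree and $d(o,e)<n$. For loaded $e$, define

$$
\nu_e=(M+2\sigma)\pi_e,\qquad\bar\rho_e=\tfrac12\max\{\nu_e-M,0\}\le\sigma,
$$

and

$$
c_{ie}=\begin{cases}\beta&\text{if }i\text{ is the parent of }e\text{ in the subtree},\\-m(i)/m(e)&\text{if }i\text{ is a child of }e,\\0&\text{otherwise.}\end{cases}
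$$

For all other constraints set $\nu_e=\bar\rho_e=c_{ie}=0$.

Agent $i$ has input $u_i=(s_i,(v_{ie})_{e\in\mathcal C_i})$ in the Euclidean unit ball. Its nominal input is $(0,(\tau\nu_e/2)_{e\in\mathcal C_i})$. We choose $\tau\in(0,1/4]$ so small that every nominal input lies in the ball, which gives $J_i\le4$. Define

$$
h_{ie}(u_i)+\varepsilon=\begin{cases}\bar\rho_e+\frac12c_{ie}s_i+\tau v_{ie}&\text{if }e\text{ is loaded},\\-\frac12&\text{otherwise.}\end{cases}
$$

Then $|h_{ie}|\le1$. For loaded $e$ we have $\sum_ic_{ie}\le\beta-1=-4q\sigma$. At $s_i=1$ and $v_{ie}=0$, this gives

$$
\sum_ih_{ie}\le\sigma|\mathcal V_e|-2q\sigma\le-\sigma|\mathcal V_e| .
$$

The other constraints also have margin $\sigma$, so Assumption 2 holds.

*Step 3: the local solutions.* Call agent $i$ *balanced* if $\sum_e\nu_ec_{ie}=0$. Agents outside the subtree are balanced. Suppose that agent $i$ has parent $e$ with $j=d(o,e)\le n-2$. Its children are loaded and their leaf counts sum to $m(i)$, so

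$$
\sum_{e'}\nu_{e'}c_{ie'}=\frac{M+2\sigma}{m(o)}\big(-\beta^{-j}m(i)+\beta\cdot\beta^{-j-1}m(i)\big)=0 .
$$

Thus an unbalanced agent belongs to a constraint at distance $n-1$ from $o$. It belongs to no constraint within distance $n-3$ of $o$.

Consider a balanced agent whose allocations are all zero. The point

$$
u_i=0,\qquad\rho_{ie}=\bar\rho_e,\qquad\mu_{ie}=\nu_e
$$

satisfies the optimality conditions of (3). The primal solution is unique by strong convexity. The multipliers are also unique. For loaded $e$, stationarity in $v_{ie}$ reads $\tau(\mu_{ie}-\nu_e)=0$, and every other local constraint is slack.

*Step 4: propagation.* We claim that $y_e^k=0$ whenever $d(o,e)\le n-2-k$. This is clear for $k=0$. Suppose that it holds for $k$, and let $d(o,e)\le n-3-k$. Every agent in $\mathcal V_e$ is then balanced and has zero allocations. By Step 3, all these agents return $u_i^k=0$ and the same multiplier $\nu_e$. Hence $L_e\mu_e^k=0$ and $y_e^{k+1}=0$, which proves the claim.

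For $k\le\eta\le n-3$, the same argument with $e=o$ gives $u_i^k=0$ for all $i\in\mathcal V_o$. Since $\bar\rho_o=\sigma$,

$$
\sum_{i\in\mathcal V_o}h_{io}(u_i^k)=(\sigma-\varepsilon)|\mathcal V_o|\ge\frac\sigma2 . \qquad ∎
$$
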